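\documentclass{amsproc}
\usepackage{amssymb,amsmath}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\def\diag{\operatorname{diag}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\begin{document}

\begin{center}
{\large\bf Exact controllability of the wave equation on graphs\\
by one boundary control, for a dense set of densities}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\footnotesize{\bf Abstract} We consider the equation
$\rho u_{tt}=u_{xx}$ on a finite connected compact graph with $m\ge1$
boundary vertices and $\beta$ independent cycles. Dirichlet
$L_2$-controls act at $r\ge1$ prescribed boundary vertices, and the other
boundary vertices are fixed. We prove that every positive edgewise
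continuous density has an arbitrarily small uniform perturbation,
independent of time, for which the system is exactly controllable in time
equal to twice the total optical length. In particular, one control is
enough after such a perturbation, and in that case the time is minimal.
The perturbed density is smooth apart from finitely many jumps and
$\max(m-1+\beta-r,0)$ singular points inside the edges. This number of
singular points cannot be reduced.

}

\section{Introduction.}

Exact boundary controllability of a network of strings has so far been
established mainly for trees with at most one uncontrolled end. Lagnese,
Leugering and Schmidt \cite{LLS} treated homogeneous strings, and Avdonin
and Ivanov \cite[Ch.~VII]{AI} stars of non-homogeneous ones. Avdonin and
Mikhaylov \cite{AM} proved that a tree with an edgewise $C^1$ density is
exactly controllable from the whole boundary in time equal to its optical
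diameter, and that one of the controls can be omitted. Avdonin and Zhao
\cite{AZ1} gave a constructive approach based on a decomposition of the
tree into paths.

For other configurations the known results are mostly negative. For
homogeneous strings, a cycle or a pair of fixed uncontrolled ends rules
out exact boundary controllability, and only smaller spaces of states can
be reached \cite{AI,DZ}. Ammari, Duca, Joly and Le~Balc'h \cite{ADJL}
found the corresponding criterion for internal controls. Graphs with
cycles have been controlled by adding controls at interior vertices
\cite{AZ2,AE}. The earlier result closest to ours is
\cite[Theorem 1.7]{ADJL}: a star of four equal strings, with two
Dirichlet and two Neumann ends, can be controlled from two of its edges.

In this paper we remove both geometric hypotheses of \cite{AM}, keeping
the equation, the vertex conditions and the spaces of states and
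controls. The graph may have any number of cycles, and a single boundary
vertex may be controlled. The price is an arbitrarily small uniform
change of the density, which introduces finitely many jumps and points of
bounded oscillation. We find exactly how many such points are needed:
each of them replaces one control. We also check that the theorems of
\cite{AM} on the wave equation remain true for the new densities.

On a single string, roughness of the density is known as an obstacle to
controllability \cite{CZ,FZ}. Here it helps. For a piecewise $C^1$
density there are arbitrarily high frequencies at which all edges are
almost in resonance. A self-similar oscillation at one point can detune
an edge at all these frequencies at once. The main step of the paper,
Proposition \ref{gadget}, shows that this happens in the third order with
respect to the amplitude of the oscillation.

We do not consider the minimal time for two or more controls. We also do
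not know whether the perturbed density can be made continuous.

\section{Statement of the problem and main results.}

Let $\Omega$ be a finite connected compact metric graph with $N$ edges
and vertex set $V$. Loops and multiple edges are allowed. An edge $e$ is
identified with $[0,|e|]$. The boundary $\Gamma$ consists of the vertices
of degree one, and we assume that their number $m$ is positive. We fix a
set $\Gamma_0\subset\Gamma$ of $r\ge1$ controlled vertices and put
\[
\beta=N-|V|+1,\qquad \mu=m-1+\beta=N-|V\setminus\Gamma|,\qquad
\nu=\max(\mu-r,0).
\]
A {\it density} is a measurable function $\rho$ with
$0<\inf\rho\le\sup\rho<\infty$. It defines the optical metric
$\sqrt\rho\,|dx|$, the optical distance $\sigma$, the optical lengths
$\ell_e=\int_e\sqrt\rho\,dx$ and the total optical length
$L=\sum_e\ell_e$.

\subsection{Dirichlet spectral problem.}

Let $\partial$ denote the derivative along an edge in the direction away
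from a vertex. Consider the equation $-\phi''=\lambda\rho\phi$ on the
edges, with $\phi|_\Gamma=0$ and
\begin{equation}\label{K}
\phi\in C(\Omega),\qquad \sum_{e\sim v}\partial\phi_e(v)=0,\quad
v\in V\setminus\Gamma .
\end{equation}
It has eigenvalues $0<\lambda_1\le\lambda_2\le\dots$ and real
eigenfunctions $\phi_n$ forming an orthonormal basis of
$\mathcal H=L_{2,\rho}(\Omega)$. We set
\[
\alpha_n=\Bigl(\frac{\partial\phi_n(\gamma)}{\sqrt{\lambda_n}}
\Bigr)_{\gamma\in\Gamma_0},\qquad
\mathcal H_{-1}=\Bigl\{\sum c_n\phi_n:\ \sum|c_n|^2/\lambda_n<\infty\Bigr\}.
\]
For $\lambda=k^2$, the vector $Y=(\phi,\phi'/k)^{\top}$ satisfies
\begin{equation}\label{sys}
Y'=kJHY,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
H=\diag(\rho,1).
\end{equation}
Let $M_e(x,k)$ be the matrix solution of (\ref{sys}) on $e$ with
$M_e(0,k)=I$. The {\it transfer matrix} of $e$ is $M_e(k)=M_e(|e|,k)$.

\begin{definition}
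An edge $e$ is called transparent if
$\sup_{k\in\mathbb R}\|M_e(k)\|<\infty$.
\end{definition}

Edges with a piecewise $C^1$ density are transparent (Lemma \ref{wkb}).

\subsection{Initial boundary value problem. Control from a part of the
boundary.}

We study the system
\begin{equation}\label{wave}
\begin{gathered}
\rho u_{tt}-u_{xx}=0\ \text{ in }(\Omega\setminus V)\times(0,T),\qquad
u|_{t=0}=u_t|_{t=0}=0,\\
u(\cdot,t)\text{ satisfies (\ref{K})},\qquad u=f\text{ on }\Gamma_0,
\qquad u=0\text{ on }\Gamma\setminus\Gamma_0,
\end{gathered}
\end{equation}
where $f\in L_2(0,T;\mathbb R^r)$. Its generalized solution is the series
\begin{equation}\label{four}
u^f(\cdot,t)=\sum_{n\ge1}\phi_n\int_0^t
\sin\bigl(\sqrt{\lambda_n}(t-s)\bigr)\,\alpha_n\cdot f(s)\,ds .
\end{equation}

\begin{definition}
System (\ref{wave}) is exactly controllable in time $T$ if the set of all
states $\{u^f(\cdot,T),u^f_t(\cdot,T)\}$ coincides with
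$\mathcal H\times\mathcal H_{-1}$.
\end{definition}

Our main result is the following.

\begin{theorem}\label{main}
Let $\rho_0$ be positive and continuous on every closed edge, and let
$\eta>0$. There is a density $\rho$ with $\sup|\rho-\rho_0|<\eta$ such
that:

{\rm(a)} $\rho$ is $C^\infty$ on the closed edges except for finitely many
jumps and $\nu$ singular points lying inside distinct edges, and all edges
are transparent;

{\rm(b)} system (\ref{wave}) is exactly controllable in time $2L$, where
$L$ is the total optical length for $\rho$;

{\rm(c)} if $r=1$, it is not exactly controllable in any shorter time.
\end{theorem}

The number $\nu$ is optimal, even if $\rho$ is not required to be close
to $\rho_0$.

\begin{theorem}\label{sharp}
Let $\rho$ be any density for which system (\ref{wave}) is exactly
controllable in some time. Then there are at least $\nu$ edges on which
$\rho$ is not piecewise $C^1$.
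\end{theorem}

\subsection{Control from the whole boundary.}

For $\Gamma_0=\Gamma$ we have $\nu=\max(\beta-1,0)$, and the two theorems
give the following statement.

\begin{corollary}
A graph with nonempty boundary carries a piecewise $C^1$ density for
which it is exactly controllable from the whole boundary if and only if
$\beta\le1$.
\end{corollary}

Thus the failure of exact controllability in the presence of a cycle,
which is recalled in \cite{AM} with no condition on the density, does
require such a condition.

On trees nothing is lost by passing to the densities of Theorem
\ref{main}. The next statement extends Theorems 1 and 4 of \cite{AM} to
them.

\begin{theorem}\label{tree}
Let $\Omega$ be a tree with transparent edges, $x_0\in\Omega$ and
$\Gamma_0=\Gamma\setminus\{x_0\}$. Then system (\ref{wave}) is exactly
controllable in time $T=2\max_{\gamma\in\Gamma}\sigma(x_0,\gamma)$.
\end{theorem}

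If $x_0$ is the optical center of the tree, this $T$ is the optical
diameter.

\section{Auxiliary results.}

We use the theorems of Paley--Wiener(--Schwartz), Phragm\'en--Lindel\"of
and Bernstein on entire functions of exponential type. We write
\[
\|Y\|^2=\int(\rho|Y_1|^2+|Y_2|^2)\,dx,\qquad R(\theta)=e^{\theta J},
\]
\[
\Sigma=\diag(1,-1),\qquad D_z=\diag(z^{1/2},z^{-1/2}).
\]
Note that $\Sigma R(\theta)=R(-\theta)\Sigma$.

Put $k_{\pm n}=\pm\sqrt{\lambda_n}$ and
$\Phi_{\pm n}=(\phi_n,\phi_n'/k_{\pm n})^\top$. A {\it wave} is a finite
sum $W=\sum c_n\Phi_ne^{ik_nt}$. Thus $W=(-iw_t,w_x)^\top$, where $w$
solves the wave equation with homogeneous vertex conditions. Its energy
and its output are
\[
\mathcal E=\|W(\cdot,t)\|^2=2\sum|c_n|^2,\qquad
y(t)=\bigl(W_2(\gamma,t)\bigr)_{\gamma\in\Gamma_0}.
\]
By (\ref{four}) and the method of moments \cite[Theorem III.3.3]{AI},
exact controllability in time $T$ holds if and only if
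$\{\alpha_ne^{\pm i\sqrt{\lambda_n}t}\}$ is an $\mathcal L$-basis (a Riesz
basis of its closed span) in $L_2(0,T;\mathbb C^r)$. Equivalently,
\begin{equation}\label{obs}
C^{-1}\mathcal E\le\|y\|^2_{L_2(0,T)}\le C\mathcal E
\qquad\text{for all waves.}
\end{equation}
The interval in (\ref{obs}) may be translated.

\subsection{Estimates on one edge.}

Let $s=s(x)=\int_0^x\sqrt\rho$ be the optical coordinate. The entire
function $M_e(x,\cdot)$ has exponential type at most $s(x)$. Indeed, for
any smooth positive $\zeta$, Gronwall's inequality for $D_\zeta Y$ bounds
the type by $\int_0^x\max(\zeta,\rho/\zeta)$, and we may let
$\zeta\to\sqrt\rho$ in $L_1$ between fixed positive bounds. On a
transparent edge it follows that
\begin{equation}\label{PL}
\|M_e(k)\|\le Ce^{\ell_e|\im k|},\qquad k\in\mathbb C.
\end{equation}

\begin{lemma}\label{trace}
Let $e$ be transparent, $k\in\mathbb R$, and $Y'=JH(kY+F)$ on $e$. Then,
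with $C$ independent of $k$,
\begin{gather*}
|Y(|e|)-M_e(k)Y(0)|\le C\|F\|,\\
\|Y\|\le C(|Y(0)|+\|F\|),\qquad |Y(0)|\le C(\|Y\|+\|F\|).
\end{gather*}
\end{lemma}

\begin{proof}
Write $M=M_e(x,k)$ and $G=\int_eM^\top HM\,dx$. Since
$(M^\top J\partial_kM)'=-M^\top HM$, we have
$G=-M_e(k)^\top J\partial_kM_e(k)$. Bernstein's inequality gives
$G\le CI$. If $\xi,\xi'$ is an orthonormal basis of $\mathbb R^2$, then
$\det M=1$ implies $\sqrt\rho\le|H^{1/2}M\xi|\,|H^{1/2}M\xi'|$. Hence
$\ell_e^2\le(G\xi,\xi)(G\xi',\xi')$, and so $G\ge C^{-1}I$. Finally,
\[
Y(x)=M_e(x,k)\Bigl(Y(0)+J\int_0^xM^\top HF\,dx'\Bigr),
\]
and the integral does not exceed $\|G\|^{1/2}\|F\|$. This gives the first
estimate and $\|Y-MY(0)\|\le C\|F\|$. The other two follow from the bounds
on $G$.
\end{proof}

Let $W$ be a wave and $\chi$ a Schwartz function of $t$. The Fourier
transforms in $t$ of $\chi W$ and of $i\chi'W$ are a pair $Y,F$ as in the
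lemma. If all edges are transparent, Plancherel's theorem gives
$\|\chi y\|^2_{L_2}\le C\|\chi\|_{H^1}^2\mathcal E$. So in this case
{\it the upper estimate in (\ref{obs}) holds for every $T$.}

In the optical coordinate, with the impedance $z=\sqrt\rho$, system
(\ref{sys}) reads
\begin{equation}\label{opt}
\frac{dY}{ds}=k\begin{pmatrix}0&1/z\\-z&0\end{pmatrix}Y .
\end{equation}
Conversely, a function $z(s)$ on $[0,\ell_e]$, bounded between positive
constants, defines a density on $e$ provided that
\begin{equation}\label{len}
\int_0^{\ell_e}\frac{ds}{z(s)}=|e| .
\end{equation}
Where $z$ is differentiable, $Z=D_zY$ satisfies
\begin{equation}\label{dirac}
Z_s=(kJ+q\Sigma)Z,\qquad q=z_s/(2z).
\end{equation}

\begin{lemma}\label{wkb}
Let $z\in C^1[s_1,s_2]$. Then the transfer matrices of all subintervals
are uniformly bounded for real $k$. The transfer matrix of $[s_1,s_2]$ is
\[
D_{z(s_2)}^{-1}\bigl(R(k(s_2-s_1))+\mathcal R(k)\bigr)D_{z(s_1)},
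\]
where $\|\mathcal R(k)\|\le\exp\|q\|_{L_1}-1$ for real $k$, and
$\mathcal R(k)\to0$ as $k\to+\infty$.
\end{lemma}

\begin{proof}
The vector $U=R(-ks)Z$ satisfies $U_s=qR(-2ks)\Sigma U$, and Gronwall's
inequality gives the bounds. For the limit, integrate by parts once and
use that $\int_{s_1}^sq(t)R(-2kt)\,dt\to0$ uniformly in $s$, by the
Riemann--Lebesgue lemma.
\end{proof}

\subsection{A condition for controllability.}

Let $\mathbf Y=(Y_e^-,Y_e^+)_e$ be a collection of two-dimensional vectors
attached to the initial and terminal points of the edges. The {\it vertex
conditions} on $\mathbf Y$ are as follows. The first components agree at
each interior vertex and vanish on $\Gamma$. At each interior vertex, the
sum of the second components over terminal points equals their sum over
initial points. We write these $2N$ equations as $\mathcal V\mathbf Y=0$.

Let $\mathcal B$ be the set of families $(M_e)\in SL_2(\mathbb R)^N$ for
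which there is $\mathbf Y\ne0$ with $\mathcal V\mathbf Y=0$, with
$Y_e^+=M_eY_e^-$ for all $e$, and with second components vanishing on
$\Gamma_0$. The set $\mathcal B$ is defined by a drop of rank, so it is
closed. It is invariant under conjugation of all $M_e$ by the same
invertible real diagonal matrix.

The next proof combines the resolvent argument of Burq and Zworski
\cite{BZ} and Miller \cite{Mi} with the generalized periodicity of D\'ager
and Zuazua \cite{DZ}.

\begin{proposition}\label{crit}
Let all edges be transparent and $0<k_*<\sqrt{\lambda_1}$. Suppose that
the closure of the curve $\{(M_e(k))_e:k\ge k_*\}$ does not meet
$\mathcal B$. Then system (\ref{wave}) is exactly controllable in time
$2L$.
\end{proposition}

\begin{proof}
Since $M_e(-k)=\Sigma M_e(k)\Sigma$, the hypothesis also holds for
$k\le-k_*$. By compactness, the linear system for $(Y_e^-)_e$ that defines
$\mathcal B$ is injective uniformly in $|k|\ge k_*$. Together with Lemma
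\ref{trace} this gives
\[
\|Y\|\le C\Bigl(\|F\|+\sum_{\gamma\in\Gamma_0}|Y_2(\gamma)|\Bigr),
\qquad |k|\ge k_*,
\]
for solutions of $Y'=JH(kY+F)$ on $\Omega$ satisfying the vertex
conditions.

Take $\chi\ne0$ with $\hat\chi\in C_0^\infty$ and put
$\chi_n(t)=\chi(t/n)$. For large $n$ and every wave $W$, the Fourier
transform of $\chi_nW$ is supported in $|k|\ge k_*$. Hence
$n\mathcal E\le C\mathcal E/n+C\|\chi_ny\|_{L_2}^2$. Fix $n$ so large that
the first term on the right can be absorbed. By the upper estimate in
(\ref{obs}), the contribution of $|t|>T_0$ to the last term can also be
absorbed if $T_0$ is large. After a translation we get
\begin{equation}\label{long}
\mathcal E\le C\|y\|^2_{L_2(0,2T_0)} .
\end{equation}

It remains to reduce the time. Let $\mathcal M(k)$ be the square matrix of
the map $(Y_e^-)_e\mapsto\mathcal V(Y_e^-,M_e(k)Y_e^-)_e$, and let
$\Delta=\det\mathcal M$. Then $\Delta(k_n)=0$ for all $n$. By the
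Cauchy--Binet formula and $\det M_e=1$, the function $\Delta$ is affine in
each $M_e$. By (\ref{PL}), it is therefore bounded on $\mathbb R$ and is
the Fourier transform of a distribution $\mathcal D$ supported in
$[-L,L]$.

Let $\im k=-1$, and let $Y$ solve (\ref{sys}) on every edge, with end
values $\mathbf Y$. Integration gives
\[
\|Y\|^2=\sum_e\bigl[\im\overline{Y_1}Y_2\bigr]_0^{|e|}
\le C|\mathbf Y|\,|\mathcal V\mathbf Y|,
\]
because the boundary form vanishes on $\ker\mathcal V$. Lemma \ref{trace},
applied at $\re k$ with $F=-iY$, gives $|\mathbf Y|\le C\|Y\|$. So
$\mathcal M(k)^{-1}$ is bounded on the line $\im k=-1$, and
$|\Delta|\ge C^{-1}$ there.

The output of a wave satisfies $\mathcal D*y=0$. Hence
$g=\mathcal D*(y\mathbf 1_{t>0})$ is supported in $[-L,L]$. For any
$\delta>0$ it coincides on $t<L+\delta$ with
$\mathcal D*(y\mathbf 1_{(0,2L+\delta)})$. Letting $\delta\to0$, we get
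$\|g\|_{L_2}\le\sup_{\mathbb R}|\Delta|\cdot\|y\|_{L_2(0,2L)}$. The Fourier
transform of $e^{-t}g$ is $\Delta(k-i)$ times that of
$e^{-t}y\mathbf 1_{t>0}$. Therefore
\[
\|e^{-t}y\|_{L_2(0,\infty)}\le C\|y\|_{L_2(0,2L)} .
\]
With (\ref{long}) this proves (\ref{obs}) for $T=2L$.
\end{proof}

\subsection{Two lemmas on general position.}

The first lemma is a transversality statement in the spirit of the
theorems on generic non-vanishing of eigenfunctions on graphs \cite{BL}.

\begin{lemma}\label{sard}
Let $M_e(\theta,p_e)\in SL_2(\mathbb R)$ depend smoothly on $\theta$ in an
open set $\Theta\subset\mathbb R$ and on $p_e$ in an open subset of a
Euclidean space. Suppose that $p_e\mapsto M_e(\theta,p_e)Y$ is a
submersion into $\mathbb R^2$ for all $e$, $\theta\in\Theta$ and $Y\ne0$.
Then, for almost every $p=(p_e)_e$, the family $(M_e(\theta,p_e))_e$ lies
outside $\mathcal B$ for all $\theta\in\Theta$.
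\end{lemma}

\begin{proof}
If $\mathbf Y$ is as in the definition of $\mathcal B$, the set $X$ of
edges on which it is nonzero is nonempty and contains no edge incident to
$\Gamma_0$. Fix such an $X$, and consider the space of real solutions of
$\mathcal V\mathbf Y=0$ supported in $X$. A vertex at which $d$ ends of
edges of $X$ meet contributes at most $d$ to its dimension. It contributes
$d-1$ if $d\ge1$ and an edge outside $X$ is also incident to it. By
connectedness such a vertex exists, so the dimension is at most $2|X|-1$.

Let $\mathbf Y$ run over the open subset of the unit sphere of this space
where $Y_e^-\ne0$ for all $e\in X$. By hypothesis, the $2|X|$ equations
$Y_e^+=M_e(\theta,p_e)Y_e^-$, $e\in X$, have independent differentials.
Their solutions $(\theta,\mathbf Y,p)$ form a manifold of dimension at
most $1+(2|X|-2)+\dim p-2|X|=\dim p-1$. Its projection to the space of
parameters $p$ has measure zero.
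\end{proof}

\begin{lemma}\label{cyc}
Let $\xi_1,\dots,\xi_{\mu+1}$ span a Euclidean space of dimension $\mu$,
and let all coefficients of the linear relation between them be nonzero.
Let $1\le r\le\mu$. After renumbering $\xi_{r+1},\dots,\xi_{\mu+1}$, there
are nonzero real numbers $b_{r+1},\dots,b_\mu$ such that
$K=\sum_{i=r+1}^\mu b_i(\cdot,\xi_i)\xi_i$ has no eigenvector orthogonal
to $\xi_1,\dots,\xi_r$.
\end{lemma}

\begin{proof}
Any $\mu$ of the vectors are independent. Let $U_i$ be the span of
$\xi_1,\dots,\xi_i$. Starting from $K_r=0$, we construct partial sums
$K_i$ that have no eigenvector in $U_i$ orthogonal to $U_r$. As $K_i$ is
symmetric, this means that the vectors $K_i^n\xi_l$, $n\ge0$, $l\le r$,
span $U_i$.

Let $i<\mu$. The linear relation expresses a nonzero vector of $U_i$
through the remaining vectors. So one of them is not orthogonal to $U_i$,
and we take it as $\xi=\xi_{i+1}$. We claim that
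$K_{i+1}=K_i+b(\cdot,\xi)\xi$ is suitable for all small $b\ne0$.

Otherwise, along a sequence $b\to0$ there are unit vectors $w\in U_{i+1}$
with $w\perp U_r$, $K_{i+1}w=\lambda w$ and $w\to w_0$. The limit $w_0$ is
an eigenvector of $K_i$ orthogonal to $U_r$, hence to $U_i$. It follows
that $K_iw_0=0$, $\lambda\to0$ and $(w_0,\xi)\ne0$. The identity
$\lambda(w,w_0)=b(w,\xi)(\xi,w_0)$ shows that eventually $\lambda\ne0$.
Then $\lambda$ is not an eigenvalue of $K_i$, and $w$ is proportional to
$(K_i-\lambda)^{-1}\xi$. So the rational functions
$((K_i-\lambda)^{-1}\xi,\xi_l)$, $l\le r$, have infinitely many zeros and
vanish identically. Expanding them at infinity gives $\xi\perp U_i$, a
contradiction.
\end{proof}

\subsection{A singular point with a persistent phase shift.}

\begin{proposition}\label{gadget}
Let $z_-\ne z_+$ be positive numbers and $c\in\mathbb R\setminus\{0\}$.
For small $\varepsilon>0$ there are real trigonometric polynomials
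$g_\pm=O(\varepsilon)$ and a continuous $2\pi$-periodic function
$S:\mathbb R\to SL_2(\mathbb R)$ with the following properties. First,
uniformly in $\omega$,
\begin{equation}\label{S}
S(\omega)=I+O(\varepsilon),\qquad
S_{12}(\omega)=c\,\varepsilon^3+O(\varepsilon^4).
\end{equation}
Second, let $z(s)=z_\pm\exp g_\pm(\log|s|)$ for $\pm s>0$, and fix
$s_0>0$. Then the transfer matrix of (\ref{opt}) over $[-s_0,s_0]$ is
\begin{equation}\label{Sas}
D_{z(s_0)}^{-1}R(ks_0)D_{z_+}\,S(\log k)\,D_{z_-}^{-1}R(ks_0)D_{z(-s_0)}
+o(1),\qquad k\to+\infty .
\end{equation}
\end{proposition}

\begin{proof}
{\it Step 1. The Jost solution.} Let $g$ be a small $2\pi$-periodic
trigonometric polynomial of degree at most $6$, and let
$z(s)=\exp g(\log s)$ for $s>0$. Then $q(s)=g'(\log s)/(2s)$, so
$s|q|+s^2|q'|\le C\|g\|$. For $|k|\ge1$, $\im k\ge0$, we look for a
solution of (\ref{opt}) in the form
\[
\Psi_g(s,k)=e^{iks}D_{z(s)}^{-1}\bigl(a+b,\ i(a-b)\bigr)^\top,\qquad
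a\to1,\quad b\to0\quad(s\to\infty).
\]
Such a solution is unique, because the Wronskian of two of them tends to
zero. By (\ref{dirac}), the equations are $a'=qb$ and $b'=-2ikb+qa$. They
follow by differentiation from
\begin{align*}
a(s)&=1-\int_s^\infty qb\,dt,\\
2ik\,b(s)&=q(s)a(s)+\int_s^\infty e^{2ik(t-s)}(q'a+q^2b)\,dt .
\end{align*}
For small $g$, real or complex, this system is solved on $[1,\infty)$ by
contraction in the norm $\sup|a|+\sup|sb|$. We get $|a-1|+|b|\le C/s$. We
continue $\Psi_g$ to $s=0$ by equation (\ref{opt}), whose coefficients are
bounded, and write
\[
\Psi_g(0,k)=\bigl(P_g(k),\,iQ_g(k)\bigr)^\top .
\]
The functions $P,Q$ are continuous, analytic in $g$, and analytic in $k$
in the interior of their domain. Also $P_0=Q_0=1$.

From now on $g$ is real. Then $P$ and $Q$ are real for imaginary $k$. By
uniqueness,
\begin{equation}\label{scal}
\Psi_g(s,e^\omega k)=\Psi_{g(\cdot-\omega)}(e^\omega s,k),\qquad\omega\ge0 .
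\end{equation}
In particular, $P$ and $Q$ are invariant under $k\mapsto e^{2\pi}k$, and
they are uniformly close to $1$. For $k=e^\omega$ define the
$2\pi$-periodic functions
\[
N_g(\omega)=\begin{pmatrix}\re P&\im P\\-\im Q&\re Q\end{pmatrix},\qquad
\tau_g(\omega)=\frac{\im P}{\re Q},\qquad \psi_g(\omega)=\arg Q .
\]
The columns of $N_g$ are the initial values of the solutions $\re\Psi_g$
and $\im\Psi_g$. Their Wronskian is $\det N_g=\re(P\overline Q)=1$. By
(\ref{scal}), the transfer matrix of $[0,s_0]$ is
\begin{equation}\label{half}
D_{z(s_0)}^{-1}R(ks_0)N_g(\log k)^{-1}+o(1),\qquad k\to+\infty .
\end{equation}

{\it Step 2. The linear term.} The part of $a$ linear in $g$ is zero, and
that of $b$ is $-\int_s^\infty e^{2ik(t-s)}q\,dt$. We take imaginary parts
in the formula for $\Psi_g$ and let $s\to0$. This shows that the linear
part of $\tau_g$ is
\[
(\Lambda g)(\omega)=-\frac12\int_0^\infty g'(\log t)\sin(2e^\omega t)\,
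\frac{dt}{t},
\]
and that the linear part of $\psi_g$ is $-\Lambda g$. The Mellin transform
of the sine gives, in terms of Euler's gamma function,
\[
\Lambda e^{in\omega}=-\tfrac i2\,2^{-in}\,\Gamma(1+in)\sinh(\pi n/2)\,
e^{-in\omega}.
\]
The factor is nonzero for $n\ne0$. So, for each $d$, the map $\Lambda$ is
a bijection of the space of real trigonometric polynomials of degree at
most $d$ with zero mean.

{\it Step 3. The mean value.} Since $\re(P/Q)=|Q|^{-2}$, we have
$\tau_g=\im(P/Q)+|Q|^{-2}\tan\psi_g$. Also
$\im Q^{-2}=-|Q|^{-2}\sin2\psi_g$. Hence
\begin{equation}\label{key}
\tau_g=\im\Bigl(\frac PQ-\frac1{2Q^2}\Bigr)
+\frac{\sin^3\psi_g}{|Q|^2\cos\psi_g}.
\end{equation}
The function in parentheses is analytic in $\omega=\log k$, periodic, and
real for $\im\omega=\pi/2$. By Cauchy's theorem its mean over a period of
the real axis is real. Denoting this mean by $\langle\cdot\rangle$, we
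obtain from (\ref{key})
\begin{equation}\label{mean}
\langle\tau_g\rangle=-\langle(\Lambda g)^3\rangle+O(\|g\|^4).
\end{equation}

{\it Step 4. Joining two half-lines.} Multiplying $z$ by a constant
$\zeta$ replaces a transfer matrix $M$ by $D_\zeta^{-1}MD_\zeta$.
Reversing the string replaces it by $\Sigma M^{-1}\Sigma$. So (\ref{half})
gives (\ref{Sas}) with
\[
S=\bigl(D_{z_+}^{-1}N_{g_+}^{-1}D_{z_+}\bigr)
\bigl(D_{z_-}^{-1}\Sigma N_{g_-}\Sigma D_{z_-}\bigr).
\]
With $\varkappa=z_+/z_-\ne1$, multiplication yields
\[
S_{12}=-z_+^{-1}\,\re Q_{g_-}\,\re Q_{g_+}\,
(\varkappa\tau_{g_-}+\tau_{g_+}).
\]

Choose $g_1$ of degree $2$ with $\Lambda g_1=\cos\omega+\cos2\omega$. Then
$\langle(\Lambda g_1)^3\rangle=3/4$. Put
\[
g_-=\varepsilon g_1,\qquad
g_+=-\varkappa\varepsilon g_1+\varepsilon^2g_2+\varepsilon^3g_3,\qquad
\deg g_n\le2n,
\]
and expand $\varkappa\tau_{g_-}+\tau_{g_+}$ in powers of $\varepsilon$. The
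coefficient of $\varepsilon$ vanishes. By (\ref{scal}) we have
$\tau_g(\omega)=\tau_{g(\cdot-\omega)}(0)$, and $\tau_g(0)$ is a convergent
power series in the Fourier coefficients of $g$. Therefore the expansion
is uniform in $\omega$. Moreover, for $n=2,3$, the coefficient of
$\varepsilon^n$ is $\Lambda g_n$ plus a real trigonometric polynomial of
degree at most $2n$ determined by $g_1,\dots,g_{n-1}$. By Step 2 we can
choose $g_2$, and then $g_3$, so that these two coefficients are constant.
Their values are given by (\ref{mean}):
\[
\varkappa\tau_{g_-}+\tau_{g_+}
=\tfrac34(\varkappa^3-\varkappa)\,\varepsilon^3+O(\varepsilon^4).
\]
The argument is valid for both signs of $\varepsilon$. Replacing
$\varepsilon$ by a suitable real multiple of it gives (\ref{S}).
\end{proof}

\section{Proof of Theorem \ref{main}.}

We construct a density to which Proposition \ref{crit} applies. If $N=1$,
the set $\mathcal B$ is empty and any smooth density will do. So let
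$N\ge2$. Enlarging $\Gamma_0$ can only decrease $\mathcal B$. Hence, if
$r=\mu+1$, we may discard one control, and we assume $r\le\mu$.

{\it Step 1. Preparation.} We approximate $\rho_0$ by an edgewise smooth
density and multiply it on each edge by a constant close to $1$, so that
all optical lengths become rational. Then $\ell_e=2n_eh$ for some $h>0$
and integers $n_e$ divisible by $4$.

From now on we keep the $\ell_e$ fixed and make finitely many uniformly
small changes of the impedance $z(s)$. After each change we restore
(\ref{len}) by a small smooth correction supported in $(0,h/2)$. The
function $x(s)=\int_0^sds/z$ then also changes uniformly little. Since the
smooth density we started from is uniformly continuous on each edge, the
final density satisfies $\sup|\rho-\rho_0|<\eta$ if all changes are small
enough.

First we make $z$ constant on an open interval $I_e\subset(h/2,h)$. We also
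make it constant on two short intervals adjacent to the midpoint $n_eh$ on
the left and on the right, with different values $z_-\ne z_+$ (depending
on $e$). Outside the midpoint, $z$ remains smooth. Put
\[
a_e=\Bigl(\frac{z(0)\,z_+}{z_-\,z(\ell_e)}\Bigr)^{1/2}.
\]
Let $e^-$ and $e^+$ be the initial and terminal vertices of $e$. Consider
the space of flows with gains
\begin{equation}\label{flow}
\mathcal J=\Bigl\{j\in\mathbb R^N:\ \sum_{e^+=v}j_e/a_e=\sum_{e^-=v}j_e
\ \text{ for all }v\in V\setminus\Gamma\Bigr\}.
\end{equation}

Fix a spanning tree of $\Omega$ and a boundary edge $e_0$. Let $X$ consist
of the $m$ boundary edges and the $\beta$ edges outside the tree, so that
$|X|=\mu+1$. The values $j_e$, $e\in X\setminus\{e_0\}$, can be prescribed
arbitrarily. They determine $j\in\mathcal J$ uniquely, as one sees by
solving (\ref{flow}) along the tree towards $e_0$. Thus
$\dim\mathcal J=\mu$ and
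\begin{equation}\label{rel}
j_{e_0}=\sum_{e\in X\setminus\{e_0\}}w_ej_e,\qquad j\in\mathcal J .
\end{equation}
For a boundary edge, $w_e$ is up to sign a product of numbers
$a_{e'}^{\pm1}$, so $w_e\ne0$. For an edge outside the tree,
$w_e=w(e^+)/a_e-w(e^-)$. Here $w(v)\ne0$ is the contribution to $j_{e_0}$
of a unit flux entering at $v$, and it depends only on the edges of the
tree. By a small smooth change of $z$ near $s=\ell_e$ on the edges outside
the tree, we make all $w_e$ nonzero.

{\it Step 2. The high-frequency model.} We describe two further changes,
whose parameters are chosen below.

On each edge we multiply $z$ by a factor $1+O(|p_e|)$, where
$p_e=(p_e',p_e'')\in\mathbb R^2$. The factor equals $1$ outside $[h,3h]$.
It is smooth except at $h$ and $2h$, where it jumps in the ratios
$e^{2p_e'}$ and $e^{2p_e''}$.

On $\nu$ of the edges we insert at the midpoint the singularity of
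Proposition \ref{gadget}, with constants $c=c_e\ne0$ and a common
$\varepsilon$. To do so we multiply $z$ by
$\exp(\chi(s)g_\pm(\log|s-n_eh|))$. Here $\chi$ is a smooth cut-off, equal
to $1$ near the midpoint and supported where $z=z_\pm$. On the other edges
we put $c_e=0$ and $S_e=I$.

By Lemma \ref{wkb} and (\ref{Sas}), all edges are transparent, and
\begin{equation}\label{model}
M_e(k)=\widehat M_e(kh,\log k)+o(1),\qquad
\widehat M_e(\theta,\omega)=A_e^+(\theta)S_e(\omega)A_e^-(\theta),
\end{equation}
as $k\to+\infty$, where
\begin{align*}
A_e^-(\theta)&=D_{z_-}^{-1}R((n_e-2)\theta)\,e^{p_e''\Sigma}R(\theta)\,
e^{p_e'\Sigma}R(\theta)D_{z(0)},\\
A_e^+(\theta)&=D_{z(\ell_e)}^{-1}R(n_e\theta)D_{z_+}.
\end{align*}
The matrices $\widehat M_e$ are $2\pi$-periodic in both variables. We
shall choose $(c_e)$, then $p$, and then $\varepsilon$, so that
\begin{equation}\label{goal}
(\widehat M_e(\theta,\omega))_e\notin\mathcal B\qquad
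\text{for all }\theta,\omega .
\end{equation}

{\it Step 3. Resonant phases.} Let $\theta_*\in\frac\pi2\mathbb Z$. Since
$4$ divides $n_e$, the matrices $A_e^\pm(\theta_*)$ are diagonal with
positive diagonal entries. Let $\theta\to\theta_*$ and
$\varepsilon\to0+$, and put $\delta=|\theta-\theta_*|+\varepsilon^3$. By
(\ref{S}), uniformly in $\omega$,
\[
(\widehat M_e)_{12}=(\theta-\theta_*)\,
\partial_\theta(A_e^+A_e^-)_{12}(\theta_*)
+c_e\varepsilon^3(A_e^+)_{11}(\theta_*)(A_e^-)_{22}(\theta_*)+o(\delta).
\]
Suppose that $(\theta-\theta_*)/\delta\to\vartheta$ and
$\varepsilon^3/\delta\to\varsigma$. Then the matrices
$\diag(\delta,1)^{-1}\widehat M_e\diag(\delta,1)$ converge to upper
triangular matrices $T_e(\theta_*,p;\vartheta,\varsigma)$. These depend
continuously on $p$ and on $(\vartheta,\varsigma)$, which ranges over the
compact set $|\vartheta|+\varsigma=1$, $\varsigma\ge0$. For $p=0$ they do
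not depend on $\theta_*$:
\begin{equation}\label{T}
T_e=\begin{pmatrix}a_e&a_e(d_e\vartheta+b_e\varsigma)\\0&1/a_e\end{pmatrix},
\qquad d_e=\frac{n_e}{z(0)}\Bigl(1+\frac{z_-}{z_+}\Bigr),\qquad
b_e=\frac{z_-}{z(0)}\,c_e .
\end{equation}

Equip $\mathcal J$ with the scalar product $\sum d_ej_ej_e'$, and define
$\xi_e\in\mathcal J$ by $(j,\xi_e)=j_e$. By (\ref{rel}), the vectors
$\xi_e$, $e\in X$, satisfy the hypothesis of Lemma \ref{cyc}. We list first
those of the $r$ edges incident to $\Gamma_0$. The lemma provides
$\mu-r=\nu$ edges and numbers $b_e\ne0$ on them. This fixes the singular
edges and the constants $c_e$.

We claim that the family (\ref{T}) is not in $\mathcal B$. Let $\mathbf Y$
satisfy the equations defining $\mathcal B$. Denote by $U(v)$ its first
component at the vertex $v$, and by $j_e$ the second component of $Y_e^-$.
Then $j\in\mathcal J$, $j_e=0$ on the edges incident to $\Gamma_0$, and
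\[
U(e^+)/a_e-U(e^-)=(d_e\vartheta+b_e\varsigma)j_e .
\]
Multiply by $j'_e$, where $j'\in\mathcal J$, and sum over $e$. The left side
gives zero, by (\ref{flow}) and $U|_\Gamma=0$. Hence
$(\vartheta I+\varsigma K)j=0$, with $K$ from Lemma \ref{cyc}. This forces
$j=0$, by the lemma if $\varsigma>0$ and trivially if $\varsigma=0$. Then
$U(e^+)=a_eU(e^-)$ for all $e$, and $U=0$ by connectedness. The claim is
proved.

Since $\mathcal B$ is closed, it follows that for all small $p$
\begin{equation}\label{res}
(T_e(\theta_*,p;\vartheta,\varsigma))_e\notin\mathcal B\qquad
\text{for all }\theta_*,\vartheta,\varsigma .
\end{equation}

{\it Step 4. The other phases.} Let $Z\ne0$ and
$Z'=\Sigma e^{p'\Sigma}Z$. The derivatives of
$e^{p''\Sigma}R(\theta)e^{p'\Sigma}Z$ with respect to $p'$ and $p''$ are
$e^{p''\Sigma}R(\theta)Z'$ and $e^{p''\Sigma}R(-\theta)Z'$. They are
independent when $\sin2\theta\ne0$. So Lemma \ref{sard} applies to
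$A_e^+A_e^-$ with $\Theta=\mathbb R\setminus\frac\pi2\mathbb Z$. We fix a
small $p$ that satisfies (\ref{res}) and
\begin{equation}\label{nonres}
(A_e^+(\theta)A_e^-(\theta))_e\notin\mathcal B,\qquad
\theta\notin\tfrac\pi2\mathbb Z .
\end{equation}

Now (\ref{goal}) holds for all small $\varepsilon>0$. Indeed, suppose it
fails along a sequence $\varepsilon\to0$, at points $(\theta,\omega)$ with
$\theta\to\theta_*$. If $\theta_*\notin\frac\pi2\mathbb Z$, passing to the
limit contradicts (\ref{nonres}). If $\theta_*\in\frac\pi2\mathbb Z$, we
conjugate by $\diag(\delta,1)$, which preserves $\mathcal B$. Passing to
the limit along a subsequence then contradicts (\ref{res}). We fix a small
$\varepsilon$ for which (\ref{goal}) holds.

{\it Step 5. Bounded frequencies.} By (\ref{model}), (\ref{goal}) and
periodicity, there is $k_0$ such that the families $(M_e(k))_e$,
$k\ge k_0$, stay at a positive distance from $\mathcal B$. Choose
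$k_*\in(0,k_0)$ so that $k_*<\sqrt{\lambda_1}$ for all densities uniformly
close to the present one.

We replace $1/z$ by $1/z+\zeta$, where $\zeta\in C_0^\infty(I_e)$ and
$\int\zeta\,ds=0$. This preserves (\ref{len}). Let $Y,\widetilde Y$ be
nonzero real solutions of (\ref{opt}) with $k>0$. The first variation of
$\widetilde Y(\ell_e)^\top JM_e(k)Y(0)$, with $\widetilde Y(\ell_e)$ and
$Y(0)$ held fixed, is
\[
k\int_{I_e}\zeta\,\bigl(z^2Y_1\widetilde Y_1-Y_2\widetilde Y_2\bigr)\,ds .
\]
Since $z$ is constant on $I_e$, the expression in parentheses equals
$z\,|D_zY|\,|D_z\widetilde Y|\cos(2ks+\mathrm{const})$, with a constant
nonzero amplitude. So the variation is nonzero for some admissible
$\zeta$.

We now use compactness of the set of unit vectors $Y(0)$,
$\widetilde Y(\ell_e)$ and of $k\in[k_*/2,k_0+1]$. It gives a
finite-dimensional space of admissible $\zeta$ and a neighborhood of zero
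in it on which $\zeta\mapsto M_e(k)Y(0)$ is a submersion, for all these
$k$ and all $Y(0)\ne0$. By Lemma \ref{sard}, there are arbitrarily small
$\zeta$, one on each edge, for which $(M_e(k))_e\notin\mathcal B$ on
$[k_*,k_0]$.

By Lemma \ref{wkb}, this perturbation changes $M_e(k)$ by
$O(\|\zeta\|_{C^1})$ uniformly in real $k$, because the two parts of $e$
outside $I_e$ have bounded transfer matrices. So for small $\zeta$ the
edges remain transparent, and the distance to $\mathcal B$ for $k\ge k_0$
remains positive. Proposition \ref{crit} now gives (b), and (a) holds by
construction.

{\it Step 6. Minimality of the time.} Let $r=1$, and let the system be
exactly controllable in time $T$. By (\ref{obs}), the eigenvalues are
simple and $\alpha_n\ne0$. A member of the biorthogonal family gives a
nonzero entire function, bounded by $Ce^{T|\im k|/2}$, that vanishes at all
the points $k_{\pm n}$ except one. Our density is Riemann integrable, so
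Dirichlet--Neumann bracketing gives Weyl's law $k_n\sim\pi n/L$. Jensen's
formula in the disc $|k|<t$ yields $2Lt/\pi\le Tt/\pi+o(t)$. Hence
$T\ge2L$, and Theorem \ref{main} is proved.

\medskip

For $r=1$ the proof gives a result on scalar exponentials. It follows from
(\ref{obs}), applied first to waves with one term and with two terms.

\begin{proposition}
Let $\Gamma_0=\{\gamma\}$, and let $\rho$ be the density of Theorem
\ref{main}. Then $|\partial\phi_n(\gamma)|\asymp\sqrt{\lambda_n}$,
$\inf_n(\sqrt{\lambda_{n+1}}-\sqrt{\lambda_n})>0$, and
$\{e^{\pm i\sqrt{\lambda_n}t}\}$ is an $\mathcal L$-basis in $L_2(0,2L)$.
\end{proposition}

\section{Proof of Theorem \ref{sharp}.}

We adapt the construction of quasimodes known for homogeneous strings
\cite{DZ,ADJL}. Suppose that $\rho$ fails to be piecewise $C^1$ on fewer
than $\mu-r$ edges. Let $X$ be the set of edges that are not incident to
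$\Gamma_0$ and on which $\rho$ is piecewise $C^1$. Then
$|X|>N-\mu=|V\setminus\Gamma|$.

By Dirichlet's approximation theorem, there is a sequence $k\to+\infty$
along which $k\ell\to0$ modulo $2\pi$ for the optical lengths $\ell$ of all
$C^1$ pieces of the edges of $X$. By Lemma \ref{wkb}, along this sequence
$M_e(k)\to\diag(a_e,1/a_e)$ for $e\in X$, with some $a_e>0$. The equations
(\ref{flow}) with these $a_e$ have a nonzero solution $j$ supported in
$X$, since there are more unknowns than equations.

On $e\in X$, let $\varphi^\pm$ be the solutions of
$-\varphi''=k^2\rho\varphi$ with the following data
$(\varphi,\varphi'/k)$: for $\varphi^-$ they equal $(0,j_e)$ at the initial
point, and for $\varphi^+$ they equal $(0,j_e/a_e)$ at the terminal point.
Then $\varphi^+-\varphi^-$ and $(\varphi^+-\varphi^-)'/k$ tend to zero
uniformly. Take a fixed smooth $\chi$ equal to $1$ near the initial point
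and to $0$ near the terminal point. Put
$\varphi=\chi\varphi^-+(1-\chi)\varphi^+$ on the edges of $X$, and
$\varphi=0$ on the others.

The function $w=k^{-1}\varphi e^{ikt}$ satisfies all homogeneous vertex
conditions and vanishes near $\Gamma_0$. Its energy is bounded below, while
$\rho w_{tt}-w_{xx}\to0$ in $L_2(\Omega)$ uniformly in $t$. Suppose that
(\ref{obs}) holds; by density it extends to all solutions of finite
energy. By Duhamel's formula and the upper estimate, the free solution with
the same initial data as $w$ has output tending to zero in $L_2(0,T)$. This
contradicts the lower estimate, and Theorem \ref{sharp} is proved.

\medskip

For homogeneous strings all $a_e$ equal $1$. A cycle then carries a flow
that vanishes on the boundary edges, which is the classical obstruction.
The condition $w_e\ne0$ in (\ref{rel}) excludes such a flow on the cycles
determined by the spanning tree.

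\section{Proof of Theorem \ref{tree}.}

We use the classical sidewise propagation of waves (see \cite{DZ}),
written in terms of transfer matrices. Only the lower estimate in
(\ref{obs}) has to be proved, and we prove it on $(-T/2,T/2)$.

Let $v\ne x_0$ be a vertex and $t_v=\sigma(v,x_0)$. Let $e$ be the edge
leaving $v$ towards $x_0$, parametrized from $v$; transparency does not
depend on the orientation. Lemma \ref{trace} and (\ref{sys}) give
$\|M_e(x,k)\|\le C(1+|k|)$ for real $k$. So $M_e(x,\cdot)$ is the Fourier
transform of a distribution $\mathcal K_x$ supported in $[-s(x),s(x)]$.
Every wave satisfies $W(x,\cdot)=\mathcal K_x*W(0,\cdot)$ on $e$.

Take $\chi\in C_0^\infty$ equal to $1$ near $[-t_v,t_v]$, and put
$g=\chi W(0,\cdot)$ and $U(x,\cdot)=\mathcal K_x*g$. Then $U=W$ for
$|t|\le t_v-s(x)$, and $\|U(|e|,\cdot)\|_{L_2}\le C\|g\|_{L_2}$ by
transparency. The function $U$ has compact support in $t$ and satisfies
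\[
\partial_t(\rho|U_1|^2+|U_2|^2)=2\,\partial_x\im(\overline{U_1}U_2).
\]
Integrating over $e\times(-\infty,0)$ gives
$\|U(\cdot,0)\|\le C\|g\|_{L_2}$.

Let $\chi$ decrease to the indicator function of $[-t_v,t_v]$. We see that
$\|W|_e(v,\cdot)\|_{L_2(-t_v,t_v)}$ bounds the norm of $W(\cdot,0)$ on the
part of $e$ between $v$ and $x_0$. If $x_0$ is not inside $e$, it also
bounds $\|W|_e(v',\cdot)\|_{L_2(-t_{v'},t_{v'})}$ at the other end $v'$ of
$e$.

At $\gamma\in\Gamma_0$ we have $t_\gamma\le T/2$ and $W_1=0$, so the norm
of the data at $\gamma$ is at most $\|y\|_{L_2(-T/2,T/2)}$. At an interior
vertex other than $x_0$, conditions (\ref{K}) express the data on the edge
leading towards $x_0$ through the data on the other edges. Induction from
the boundary towards $x_0$ gives
$\mathcal E\le C\|y\|^2_{L_2(-T/2,T/2)}$. Theorem \ref{tree} is proved.

\end{document}
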